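\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{A Short Proof of the Optimal Rates of\\ Push-Sum Based Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Push-sum allows first-order optimization methods to run over time-varying directed graphs. Lin and Liu showed that the resulting algorithms keep the single-agent rates: $O(1/\sqrt t)$ for subgradient-push and its heterogeneous variant on convex functions, and $O(1/t)$ for stochastic gradient-push on smooth strongly convex functions. This paper gives a short, self-contained proof of these results, including their finite-time bounds. The proof rests on two observations. First, the push-sum weight of an agent, divided by the network size, lies between the extreme entries of that agent's row of the transition matrix, whatever the starting time. This reduces the consensus analysis to a one-line identity. Second, the $O(1/t)$ estimate itself bounds the gradients on which its constant depends, so no separate theorem on boundedness of the iterates is needed. The same proof covers noise of bounded variance and heterogeneous stochastic updates.
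\end{abstract}

\section{Introduction}

Agents that communicate over one-way links cannot easily construct doubly stochastic weights, but they can construct column stochastic ones.\footnote{A nonnegative square matrix is column stochastic if each of its columns sums to one, and doubly stochastic if the same is also true of its rows.} The push-sum algorithm \cite{push,weighted} computes an average with such weights by running two linear iterations and taking their ratio. It has become a standard means of carrying distributed optimization \cite{ozdaglar} over to directed graphs, beginning with \cite{tsianos} for a fixed graph.

For time-varying graphs, Nedi\'c and Olshevsky introduced subgradient-push and proved an $O(\ln t/\sqrt t)$ rate with stepsize $1/\sqrt t$ \cite{nedic}. They later obtained $O(\ln t/t)$ for strongly convex functions and noisy gradients \cite{sgp}. Spiridonoff, Olshevsky, and Paschalidis reached $O(1/t)$, with a network-independent leading term, for a robust asynchronous version of the method \cite{robust}. Lin and Liu \cite{linliu} (see also \cite{cdc,hetero}) established $O(1/\sqrt T)$ for subgradient-push run for $T$ steps and $O(1/t)$ for the last iterate of stochastic gradient-push. They also showed that the first rate survives when every agent chooses its own order of operations.

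The analyses in \cite{nedic,sgp,linliu} pass through the perturbed push-sum lemma \cite[Lemma~1]{nedic}. Its proof approximates products of the weight matrices by auxiliary rank-one matrices, expands the numerator and the denominator of each ratio around them, and estimates the resulting fraction. The work of \cite{linliu} uses three versions of that lemma, together with a second family of stochastic matrices and its absolute probability sequence. Its $O(1/t)$ result further depends on a separate theorem stating that the iterates are almost surely bounded \cite[Theorem~2]{sgp}. It is therefore natural to ask:

\begin{center}
{\em Can the optimal rates be proved from scratch with little more work than for a single agent?}
\end{center}

We show that they can, by proving Theorems~2--7 of \cite{linliu} with two changes to the argument. The first is to compare row $i$ of a matrix product with $y_i(t)/n$, where $y_i(t)$ is the number by which agent $i$ actually divides. The denominator then needs no expansion, and the consensus error is an explicit linear combination of the initial states and past gradients with geometrically decaying coefficients. Changing the order of operations only shifts a time index in this formula. The second is to prove the $O(1/t)$ bound in terms of the largest gradient seen so far, and then to use that bound to control the next gradient. This replaces the boundedness theorem by a few lines. Nothing is imported except textbook facts on convexity and expectations. Remarks~\ref{rem:constants}--\ref{rem:strong} check that the explicit constants of \cite{linliu} are recovered; the proofs do not depend on them.

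Several ingredients are known. For plain averaging, the comparison with $y_i(t)/n$ goes back to Kempe, Dobra, and Gehrke \cite{push}; see also \cite{gerencser}, and \cite{liang} for a related centering in optimization over a fixed graph. The contraction in Section~\ref{sec:key} is the classical Markov--Doeblin argument \cite{seneta}, versions of which appear in \cite{nedic,pushpull}. Lemma~\ref{lem:descent} is the usual inexact subgradient inequality \cite{ozdaglar,nedic}, and the induction in Proposition~\ref{prop:rate} follows \cite{rakhlin,linliu}. Gradient bounds have been dispensed with in \cite{choi1,choi2} for deterministic methods with suitably small stepsizes. The contribution here is the shorter proof, not the rates.

\section{Push-Sum}\label{sec:pushsum}

Let $\V=\{1,\ldots,n\}$ index the agents. At time $t\in\{0,1,\ldots\}$, agent $j$ can transmit to agent $i$ if $(j,i)$ is an arc of a directed graph $\mathbb G(t)$ on $\V$, which has a self-arc at every vertex. Push-sum is the iteration
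\begin{align}
x_i(t+1)&=\sum_{j=1}^n w_{ij}(t)x_j(t), \qquad x_i(0)\in\R^d,\label{eq:x}\\
y_i(t+1)&=\sum_{j=1}^n w_{ij}(t)y_j(t), \qquad y_i(0)=1.\label{eq:y}
\end{align}
The next two assumptions are in force in the whole paper.

\begin{assumption}\label{as:weights}
Each $W(t)=[w_{ij}(t)]$ is column stochastic. For some $\beta>0$, we have $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise.
\end{assumption}

\begin{assumption}\label{as:graph}
The sequence $\{\mathbb G(t)\}$ is uniformly strongly connected: for some integer $L\ge1$, the union of any $L$ consecutive graphs is strongly connected.
\end{assumption}

Since $\beta$ may be decreased, we take $\beta\le1/2$. The self-arcs give $y_i(t)\ge\beta^t>0$. For every algorithm below, with $\|\cdot\|$ the Euclidean norm, write
\[
z_i(t)=\frac{x_i(t)}{y_i(t)},\qquad \bar x(t)=\frac1n\sum_{i=1}^n x_i(t),\qquad
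\bar z(t)=\frac1n\sum_{i=1}^n z_i(t),\qquad X=\sum_{i=1}^n\|x_i(0)\|.
\]
The following familiar result will be the first use of our key estimate.

\begin{theorem}\label{thm:pushsum}
Under \eqref{eq:x}--\eqref{eq:y}, every $z_i(t)$ tends to $\bar x(0)$ at a geometric rate.
\end{theorem}

\subsection{A Key Property}\label{sec:key}

Let $\Phi(t,s)=W(t-1)\cdots W(s)$ for $t>s$, let $\Phi(t,t)$ be the identity, and set
\[
e_{ij}(t,s)=\frac{\Phi_{ij}(t,s)}{y_i(t)}-\frac1n .
\]
A vector added to $x_j$ at time $s$ enters $z_i(t)$ with coefficient $\Phi_{ij}(t,s)/y_i(t)$ and enters $\bar x(t)$ with coefficient $1/n$. Thus $e_{ij}(t,s)$ is its coefficient in $z_i(t)-\bar x(t)$.

\begin{proposition}\label{prop:key}
There are $\rho>0$ and $\mu\in(0,1)$ such that
\begin{equation}\label{eq:key}
|e_{ij}(t,s)|\le\rho\mu^{t-s}\qquad\text{for all } i,j\in\V \text{ and } t\ge s\ge0 .
\end{equation}
One may take $\rho=2/\eta$ and $\mu=(1-\eta)^{1/L}$, where $\eta=\beta^{nL}$.
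\end{proposition}

{\bf Proof of Proposition~\ref{prop:key}:}
Put $B=nL$. For fixed $j$ and $s$, the set $\{i:\Phi_{ij}(t,s)>0\}$ never loses an element as $t$ grows, because of the self-arcs. Until it equals $\V$, it gains one in any $L$ steps, because some arc leaves it. Hence all entries of $\Phi(s+B,s)$ are positive, and so at least $\beta^B=\eta$.

Now fix $i$ and $t$. For $s\le t$, let $p(s)$ be row $i$ of $\Phi(t,s)$, and let $I(s)\subset[0,1]$ be the smallest interval containing its entries. Since $p(s-1)=p(s)W(s-1)$, every entry of $p(s-1)$ is a convex combination of the entries of $p(s)$. Also, $y_i(t)/n$ is the mean of the entries of $p(0)$. Therefore
\begin{equation}\label{eq:nested}
\frac{y_i(t)}n\in I(0)\subset I(1)\subset\cdots\subset I(t),
\qquad\text{and so}\qquad |e_{ij}(t,s)|\le\frac{|I(s)|}{y_i(t)},
\end{equation}
where $|I(s)|$ is the length of $I(s)$. The denominator is at least $\eta$, since $y_i(t)\ge\beta^t$ for $t<B$ and $I(t-B)\subset[\eta,1]$ for $t\ge B$. As for the numerator, when $s\ge B$,
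\[
p_j(s-B)=\eta\sum_{k=1}^n p_k(s)+\sum_{k=1}^n p_k(s)\big(\Phi_{kj}(s,s-B)-\eta\big).
\]
The first term does not depend on $j$, and the coefficients of the $p_k(s)$ in the second are nonnegative with sum $1-n\eta$. So $|I(s-B)|\le(1-n\eta)|I(s)|$. Finally, $n\eta\le n2^{-n}\le1/2$ and $1-n\eta\le(1-\eta)^n=\mu^B$. With $q=\lfloor(t-s)/B\rfloor$, it follows that
$|I(s)|\le(1-n\eta)^q\le2(1-n\eta)^{q+1}\le2\mu^{t-s}$.
\done

{\bf Proof of Theorem~\ref{thm:pushsum}:}
The vector $z_i(t)-\bar x(0)=\sum_j e_{ij}(t,0)x_j(0)$ has norm at most $\rho\mu^tX$.
\done

From now on, $(\rho,\mu)$ is any pair with $\rho>0$ and $\mu\in(0,1)$ for which \eqref{eq:key} holds.

\begin{remark}\label{rem:constants}
The bounds in \cite{linliu} use positive constants $\eta$ and $\mu<1$ such that $y_i(t)\ge\eta$ and $|\Phi_{ij}(t+1,s)-\phi_i(t)|\le4\mu^{t-s}$ for some vectors $\phi(t)$. For any such constants, $|I(s)|\le8\mu^{t-s-1}$, so \eqref{eq:nested} gives \eqref{eq:key} with $\rho=8/(\eta\mu)$. We use this value in all comparisons. For the usual out-degree weights, $\beta=1/n$, and Proposition~\ref{prop:key} supplies the worst-case values $\eta=n^{-nL}$ and $\mu=(1-n^{-nL})^{1/L}$ quoted in \cite{linliu}. For general weights the constants have to depend on $\beta$.
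\hfill$\Box$
\end{remark}

\section{Subgradient-Push}\label{sec:subgrad}

Suppose that agent $i$ holds a convex function $f_i:\R^d\to\R$ and that $f=\frac1n\sum_i f_i$ has a minimizer $z^*$. Subgradient-push \cite{nedic} keeps \eqref{eq:y} and replaces \eqref{eq:x} by
\begin{equation}\label{eq:sp}
x_i(t+1)=\sum_{j=1}^n w_{ij}(t)\big[x_j(t)-\alpha(t)g_j(t)\big],
\end{equation}
where $g_j(t)$ is a subgradient\footnote{That is, $f_j(u)\ge f_j(z_j(t))+g_j(t)^\top(u-z_j(t))$ for all $u$. We use two standard facts about finite convex functions on $\R^d$: every subgradient of a sum is a sum of subgradients, and subgradients are bounded on bounded sets \cite[Theorems~23.8 and~24.7]{rockafellar}.} of $f_j$ at $z_j(t)$, and the stepsizes $\alpha(t)$ are positive and non-increasing. Let $v(t)$ stand either for $\bar z(t)$ or for the state $z_k(t)$ of any fixed agent $k$, and put
\[
A(t)=\sum_{\tau=0}^t\alpha(\tau),\qquad \hat v(t)=\frac1{A(t)}\sum_{\tau=0}^t\alpha(\tau)v(\tau).
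\]

\begin{theorem}\label{thm:convex}
Let $\|g_i(t)\|\le G$ for all $i$ and $t$.
\begin{itemize}
\item[1)] If $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$, then $f(\hat v(t))\to f(z^*)$.
\item[2)] If $\alpha(t)=1/\sqrt T$ for $0\le t<T$, with $G$ and the initial states independent of $T$, then $f(\hat v(T-1))-f(z^*)=O(1/\sqrt T)$.
\end{itemize}
\end{theorem}

We will deduce this from a finite-time bound, which involves the quantities
\begin{align*}
r(t)&=\frac1n\sum_{i=1}^n\big(\|z_i(t)-\bar x(t)\|+\|v(t)-z_i(t)\|\big),\\
R(t)&=\rho\mu\Big(X\sum_{\tau=0}^{t-1}\alpha(\tau)\mu^\tau+\frac{nG}{1-\mu}\sum_{\tau=0}^{t-1}\alpha^2(\tau)\Big).
\end{align*}

\begin{theorem}\label{thm:finite}
For all $i$ and $\tau\le t$, let $G$ bound the norms of $g_i(\tau)$ and of the subgradients of $f_i$ at $v(\tau)$.\footnote{The proofs in \cite{linliu} use $G$ in both roles, although the statements mention only the first. An explicit bound needs the second. Take $n=2$, $d=1$, $w_{ij}=1/2$, $f_1(z)=M\max\{z,0\}$, $f_2=0$, $x_1(0)=-3$, and $x_2(0)=1$. Then all $g_i(t)$ vanish, while $f(z_2(0))-f(z^*)=M/2$ is arbitrarily large. Theorem~\ref{thm:convex} assumes only the bound on $g_i(t)$.} Then
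\begin{equation}\label{eq:finite}
f(\hat v(t))-f(z^*)\le\frac1{A(t)}\Big(\frac{\|\bar z(0)-z^*\|^2}2+\frac{G^2}2\sum_{\tau=0}^t\alpha^2(\tau)+G\alpha(0)r(0)+3GR(t)\Big).
\end{equation}
In particular, for the stepsize $1/\sqrt T$ and $t=T-1$,
\[
f(\hat v(T-1))-f(z^*)\le\frac{\|\bar z(0)-z^*\|^2+G^2}{2\sqrt T}+\frac{Gr(0)}T+\frac{3\rho\mu G}{1-\mu}\Big(\frac XT+\frac{nG}{\sqrt T}\Big).
\]
\end{theorem}

\subsection{Analysis}

Summing \eqref{eq:sp} over $i$ gives
\begin{equation}\label{eq:mean}
\bar x(t+1)=\bar x(t)-\frac{\alpha(t)}n\sum_{i=1}^n g_i(t).
\end{equation}
The first lemma below keeps the agents close to $\bar x(t)$. The second measures the progress of $\bar x(t)$ toward $z^*$.

\begin{lemma}\label{lem:track}
For arbitrary vectors $g_j(s)$ in \eqref{eq:sp},
\begin{equation}\label{eq:identity}
z_i(t)-\bar x(t)=\sum_{j=1}^n e_{ij}(t,0)x_j(0)-\sum_{s=0}^{t-1}\alpha(s)\sum_{j=1}^n e_{ij}(t,s)g_j(s).
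\end{equation}
If $\|g_j(s)\|\le G$ for all $j$ and $s<t$, then
\begin{equation}\label{eq:track}
\|z_i(t)-\bar x(t)\|\le\delta(t):=\rho\Big(\mu^tX+nG\sum_{s=0}^{t-1}\mu^{t-s}\alpha(s)\Big),
\qquad \sum_{\tau=1}^t\alpha(\tau)\delta(\tau)\le R(t).
\end{equation}
\end{lemma}

{\bf Proof of Lemma~\ref{lem:track}:}
Iterating \eqref{eq:sp} gives
\[
x_i(t)=\sum_j\Phi_{ij}(t,0)x_j(0)-\sum_{s<t}\alpha(s)\sum_j\Phi_{ij}(t,s)g_j(s).
\]
By \eqref{eq:mean}, $\bar x(t)$ is the same expression with $1/n$ in place of every $\Phi_{ij}$. Dividing the former by $y_i(t)$ and subtracting the latter yields \eqref{eq:identity}, and \eqref{eq:key} then gives the bound $\delta(t)$. For the last inequality, use $\alpha(\tau)\le\alpha(\tau-1)$ in the terms containing $X$. In the others, use $\alpha(\tau)\alpha(s)\le\alpha^2(s)$ and $\sum_{\tau>s}\mu^{\tau-s}=\mu/(1-\mu)$.
\done

\begin{lemma}\label{lem:descent}
Let $u\in\R^d$, and let $h_i$ be a subgradient of $f_i$ at $u$ for each $i$. Then
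\begin{align*}
\|\bar x(t+1)-z^*\|^2\le\;&\|\bar x(t)-z^*\|^2-2\alpha(t)\big(f(u)-f(z^*)\big)+\frac{\alpha^2(t)}n\sum_{i=1}^n\|g_i(t)\|^2\\
&+\frac{2\alpha(t)}n\sum_{i=1}^n\Big[g_i(t)^\top\big(z_i(t)-\bar x(t)\big)+h_i^\top\big(u-z_i(t)\big)\Big].
\end{align*}
\end{lemma}

{\bf Proof of Lemma~\ref{lem:descent}:}
We omit the argument $t$. Expand the left side using \eqref{eq:mean}, and note that $\|\frac1n\sum_i g_i\|^2\le\frac1n\sum_i\|g_i\|^2$. In the cross term, write $\bar x-z^*=(z_i-z^*)-(z_i-\bar x)$ and apply
\begin{equation}\label{eq:sub}
g_i^\top(z_i-z^*)\ge f_i(z_i)-f_i(z^*)\ge f_i(u)-f_i(z^*)-h_i^\top(u-z_i),
\end{equation}
which is the definition of a subgradient, used twice.
\done

{\bf Proof of Theorem~\ref{thm:finite}:}
Lemma~\ref{lem:descent} at time $\tau$, with $u=v(\tau)$, gives
\[
2\alpha(\tau)\big(f(v(\tau))-f(z^*)\big)\le\|\bar x(\tau)-z^*\|^2-\|\bar x(\tau+1)-z^*\|^2+G^2\alpha^2(\tau)+2G\alpha(\tau)r(\tau).
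\]
All the $z_i(\tau)$, and hence $v(\tau)$, lie within $\delta(\tau)$ of $\bar x(\tau)$. Thus $r(\tau)\le3\delta(\tau)$ and $\sum_{\tau=1}^t\alpha(\tau)r(\tau)\le3R(t)$. Sum the display over $0\le\tau\le t$ and divide by $2A(t)$. Convexity of $f$ and $\bar x(0)=\bar z(0)$ give \eqref{eq:finite}.
\done

{\bf Proof of Theorem~\ref{thm:convex}:}
In both cases, $\sum_{\tau\le t}\alpha^2(\tau)$, $\delta(t)$, and $R(t)$ are bounded independently of $t$ and $T$. Since $z^*$ minimizes $f$, there are subgradients $h_i$ of $f_i$ at $z^*$ with $\sum_i h_i=0$, so that $\sum_i h_i^\top(z^*-z_i(t))=\sum_i h_i^\top(\bar x(t)-z_i(t))$. Lemma~\ref{lem:descent} with $u=z^*$ therefore gives
\[
\|\bar x(t+1)-z^*\|^2\le\|\bar x(t)-z^*\|^2+G^2\alpha^2(t)+2\big(G+\max_i\|h_i\|\big)\alpha(t)\delta(t).
\]
Summing and using \eqref{eq:track} shows that $\bar x(t)$, and hence $v(t)$, stays in a ball independent of $t$ and $T$. Enlarge $G$ so that it bounds the subgradients of every $f_i$ on this ball. Then \eqref{eq:finite} gives $f(\hat v(t))-f(z^*)=O(1/A(t))$. In case 1), $A(t)\to\infty$, and in case 2), $A(T-1)=\sqrt T$.
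\done

\begin{remark}\label{rem:convex}
Let $X'=\sum_i\|x_i(0)-\alpha(0)g_i(0)\|$. Theorems~3 and~4 of \cite{linliu} assert \eqref{eq:finite} with $3GR(t)$ replaced, for diminishing stepsizes, by
\[
\frac{32G}\eta\Big(X'\sum_{\tau=0}^{t-1}\alpha(\tau)\mu^\tau+\frac{nG}{1-\mu}\sum_{\tau=0}^{t-1}\alpha(\tau)\big(\alpha(0)\mu^{\tau/2}+\alpha(\lceil\tau/2\rceil)\big)\Big),
\]
and, for the fixed stepsize, by $\frac{32G}{\eta(1-\mu)}(X'/\sqrt T+nG)$. Both expressions are at least $3GR(t)$. Indeed, $3\rho\mu=24/\eta$ and $X\le X'+nG\alpha(0)$. It remains to use $\alpha(\tau)\le\alpha(\lceil\tau/2\rceil)$ in the first case and $\alpha^2(0)+\sum_{\tau=0}^{T-2}\alpha^2(\tau)=1$ in the second.
\hfill$\Box$
\end{remark}

\section{Stochastic Gradient-Push}\label{sec:sgp}

Stochastic gradient-push \cite{sgp} is the iteration \eqref{eq:y}, \eqref{eq:sp} driven by the noisy gradients
\[
g_i(t)=\nabla f_i(z_i(t))+N_i(t).
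\]
The weights and initial states are deterministic. Let $\mathcal F(t)$ be the $\sigma$-field generated by the noise before time $t$. We continue to count time from $0$, whereas \cite{linliu} counts from $1$ for this algorithm.

\begin{assumption}\label{as:strong}
Each $f_i$ is convex with a $\gamma_i$-Lipschitz gradient, and $f$ is $\lambda$-strongly convex for some $\lambda>0$, i.e., $f-\frac\lambda2\|\cdot\|^2$ is convex.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $c\ge0$ and all $i$ and $t$, $\E[N_i(t)\mid\mathcal F(t)]=0$ and $\E\|N_i(t)\|^2\le c^2$.
\end{assumption}

In \cite{linliu}, each $f_i$ is $\lambda_i$-strongly convex and the noise is independent and almost surely bounded. That setting is covered here with $\lambda=\frac1n\sum_i\lambda_i$. Writing $\bar\gamma=\frac1n\sum_i\gamma_i$, we have the standard inequalities
\begin{equation}\label{eq:standard}
\frac\lambda2\|u-z^*\|^2\le f(u)-f(z^*)\le\frac{\bar\gamma}2\|u-z^*\|^2,\qquad \lambda\|u-z^*\|\le\|\nabla f(u)\|.
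\end{equation}

For a random vector $u$, let $\rms u=(\E\|u\|^2)^{1/2}$. Let $\mathcal P(t)$ be the list of random vectors $\bar x(t),z_1(t),\ldots,z_n(t)$, and define
\[
G_t=\max\big\{\rms{g_i(s)},\ \rms{\nabla f_i(u)}\;:\;i\in\V,\ s\le t,\ u\in\mathcal P(s)\big\}.
\]
Each $G_t$ is finite, by induction on $t$, because the gradients grow at most linearly. Finally, put
\[
\Delta(G)=\rho\Big(\frac X{1-\mu}+\frac{2nG}{\lambda(1-\mu)^2}\Big),\qquad
K(G)=\frac{4G^2}{\lambda^2}+\frac{10G\Delta(G)}\lambda .
\]

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{as:strong} and~\ref{as:noise} hold, and let $\alpha(t)=2/(\lambda(t+1))$. Then $G_\infty=\sup_tG_t$ is finite. For every $G\ge G_\infty$, $t\ge0$, and $u\in\mathcal P(t)$,
\[
\E\|u-z^*\|^2\le\frac{K(G)}{t+1},\qquad \E\big[f(u)-f(z^*)\big]\le\frac{\bar\gamma K(G)}{2(t+1)} .
\]
\end{theorem}

Since $\lambda$ may be decreased, the theorem applies to every stepsize $\kappa/(t+1)$ with $\kappa\ge2/\lambda$.\footnote{A comment after Theorem~5 of \cite{linliu} allows any $\kappa>0$, but some lower bound is necessary. For $n=1$, $f(z)=z^2/2$, $z(0)\neq0$, no noise, and $\kappa<1/2$, the squared error is of order $t^{-2\kappa}$.}

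\subsection{Analysis}

We first prove the rate with a constant that may depend on the horizon, and then show that this constant stays bounded.

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:strong}, $\E\|u-z^*\|^2\le K(G_T)/(T+1)$ for all $T\ge0$ and $u\in\mathcal P(T)$.
\end{proposition}

{\bf Proof of Proposition~\ref{prop:rate}:}
Write $G=G_T$ and $\Delta=\Delta(G)$, and consider only times $t\le T$. By \eqref{eq:standard},
\begin{equation}\label{eq:crude}
\rms{u-z^*}\le G/\lambda,\qquad u\in\mathcal P(t).
\end{equation}
The triangle inequality for $\rms\cdot$, applied to \eqref{eq:identity}, gives
\begin{equation}\label{eq:rms}
\rms{z_i(t)-\bar x(t)}\le\delta(t)\le\frac\Delta{t+1}.
\end{equation}
The second inequality here follows from $(t+1)\mu^t\le1/(1-\mu)$, from $t+1\le(s+1)(t-s+1)$ for $0\le s\le t$, and from $\sum_{k\ge0}(k+1)\mu^k=(1-\mu)^{-2}$.

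The first inequality of \eqref{eq:sub} holds for the noisy gradient after conditioning on $\mathcal F(t)$, so Lemma~\ref{lem:descent} holds in expectation. Apply it with $u=\bar x(t)$, and let $a(t)=\E\|\bar x(t)-z^*\|^2$. By \eqref{eq:standard}, \eqref{eq:rms}, and the Cauchy--Schwarz inequality,
\[
a(t+1)\le\big(1-\lambda\alpha(t)\big)a(t)+G^2\alpha^2(t)+4G\alpha(t)\delta(t)\le\frac{t-1}{t+1}\,a(t)+\frac Q{(t+1)^2},
\]
where $Q=4G^2/\lambda^2+8G\Delta/\lambda$. It follows that $a(t)\le Q/(t+1)$ for all $t\le T$. Indeed, this holds for $t\le1$ by \eqref{eq:crude}, and if it holds at some $t\ge1$, then $a(t+1)\le Qt/(t+1)^2\le Q/(t+2)$. Lastly, at time $T$,
\[
\|z_i-z^*\|^2-\|\bar x-z^*\|^2=(z_i-\bar x)^\top\big((z_i-z^*)+(\bar x-z^*)\big).
\]
By \eqref{eq:crude} and \eqref{eq:rms}, the right side has expectation at most $2G\Delta/(\lambda(T+1))$. Since $Q+2G\Delta/\lambda=K(G)$, the claim follows.
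\done

{\bf Proof of Theorem~\ref{thm:strong}:}
Let $b=c+\max_i\|\nabla f_i(z^*)\|$ and $\gamma=\max_i\gamma_i$. As $K$ is a quadratic polynomial with nonnegative coefficients, $K(G)\le K(1)(1+G)^2$. By the Lipschitz property and Proposition~\ref{prop:rate}, each norm with $s=T$ in the definition of $G_T$ is at most
\[
b+\gamma\max_{u\in\mathcal P(T)}\rms{u-z^*}\le b+\gamma\sqrt{\frac{K(1)}{T+1}}\,(1+G_T).
\]
For $T>4\gamma^2K(1)$, we obtain $G_T\le\max\{G_{T-1},\,b+(1+G_T)/2\}$, and hence $G_T\le\max\{G_{T-1},\,2b+1\}$. Therefore $G_\infty<\infty$. The two bounds now follow from Proposition~\ref{prop:rate}, the monotonicity of $K$, and \eqref{eq:standard}.
\done

\begin{remark}\label{rem:strong}
In our time indexing, Theorem~5 of \cite{linliu} uses the constants
\[
G^2=\max_i\big(8\gamma_i^2D^2+4c_i^2+2\|\nabla f_i(z_i(0))\|^2\big),\qquad
C=4+\frac{128K_1K_2\lambda}{G\eta\mu^2}+\frac{512n(K_2+1)}{\eta\mu(1-\mu)}.
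\]
Here $D$ and $c_i$ are almost sure bounds on the norms of all $z_k(t)$ and of $N_i(t)$, respectively, $K_1=\E\sum_k\|x_k(0)+\alpha(0)g_k(0)\|$, and $K_2=1/(\mathrm e\ln(1/\mu))$. Since $\bar x=\frac1n\sum_k y_kz_k$ is a convex combination of the $z_k$, every $u\in\mathcal P(t)$ satisfies $\|u\|\le D$, so $\|\nabla f_i(u)\|^2\le8\gamma_i^2D^2+2\|\nabla f_i(z_i(0))\|^2$. The noise adds at most $c_i^2$ to the second moment, and thus $G\ge G_\infty$.

Next, $X\le K_1+2nG/\lambda$. Also, $\ln(1/\mu)\le(1-\mu)/\mu$ gives $K_2\ge\frac\mu{3(1-\mu)}$ and $K_2+1\ge\frac1{3(1-\mu)}$. With $\rho=8/(\eta\mu)$,
\[
\frac{\lambda^2K(G)}{G^2}\le4+\frac{80K_1\lambda}{G\eta\mu(1-\mu)}+\frac{320n}{\eta\mu(1-\mu)^2}\le2C .
\]
At time $t'=t+1$ of \cite{linliu}, our two bounds are therefore at most $2CG^2/(\lambda^2t')$ and $C\bar\gamma G^2/(\lambda^2t')$. The bounds stated there for $z_i$ are $8CG^2/(\lambda^2t')$ and $4C\bar\gamma G^2/(\lambda^2t')$ plus nonnegative terms, and the one for $f(\bar x)$ is $2C\bar\gamma G^2/(\lambda^2(t'+1))$. All three follow.
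\hfill$\Box$
\end{remark}

\section{Heterogeneous Multi-Agent Systems}\label{sec:hetero}

In the heterogeneous algorithm of \cite{linliu}, agent $i$ chooses $\sigma_i(t)\in\{0,1\}$ at each time. It takes its gradient step before transmitting if $\sigma_i(t)=1$, and afterwards if $\sigma_i(t)=0$. Thus \eqref{eq:sp} becomes
\begin{equation}\label{eq:hetero}
x_i(t+1)=\sum_{j=1}^n w_{ij}(t)\big[x_j(t)-\sigma_j(t)\alpha(t)g_j(t)\big]-\big(1-\sigma_i(t)\big)\alpha(t)g_i(t).
\end{equation}
The choices are arbitrary. With noisy gradients, they may depend on the samples already drawn.

\begin{theorem}\label{thm:hetero}
Theorems~\ref{thm:convex}, \ref{thm:finite}, and~\ref{thm:strong} hold for \eqref{eq:hetero}, with $nG$ replaced by $nG/\mu$ in the definitions of $R(t)$ and $\Delta(G)$.
\end{theorem}

\subsection{Analysis}

{\bf Proof of Theorem~\ref{thm:hetero}:}
Summing \eqref{eq:hetero} over $i$ gives \eqref{eq:mean} again. The vector $-\alpha(s)g_j(s)$ is added to $x_j$ just before the multiplication by $W(s)$ if $\sigma_j(s)=1$, and just after it otherwise. Hence \eqref{eq:identity} holds with the factor $e_{ij}(t,s)$ in front of $g_j(s)$ replaced by $e_{ij}(t,s+1-\sigma_j(s))$. On every sample path, the absolute value of this factor is at most $\rho\mu^{t-s}/\mu$. So \eqref{eq:track} and \eqref{eq:rms} hold with $nG/\mu$ in place of $nG$. The proofs above used the update rule only through these relations.
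\done

The bounds in Theorem~7 of \cite{linliu} are those recalled in Remark~\ref{rem:convex}, with $X$ in place of $X'$ and $nG/\mu$ in place of $nG$. The same comparison therefore shows that Theorem~\ref{thm:hetero} contains Theorems~6 and~7 of that paper. The stochastic case was anticipated there but not proved.

\section{Concluding Remarks}

The network entered the optimization proofs only through the mean dynamics \eqref{eq:mean} and the coefficient bound \eqref{eq:key}. Any sharper pair $(\rho,\mu)$ for a special class of graphs thus improves all of the finite-time bounds at once. For general graph sequences, our constants are exponential in $nL$, as are those of \cite{nedic,sgp,linliu}. We have not sought the network-independent leading term of \cite{robust}, nor treated the delays and message losses allowed there. It would be interesting to know whether that analysis can be shortened in the same way.

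\end{document}
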